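# Short or Stable: Path Generation in Wasserstein and Fused Gromov–Wasserstein Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradual domain adaptation (GDA) moves a model along a path of intermediate domains. When no path is given, it is generated as a Wasserstein geodesic for IID data, or as a Fused Gromov–Wasserstein (FGW) geodesic for graphs. Geodesics can jump under tiny changes of the data. We ask whether a longer path, or randomization, can remove this defect, and find that the answer separates graphs from IID data.

First (*point clouds*), for uniform $n$-point clouds in any dimension, we construct a deterministic path that is within a factor $1+\varepsilon$ of shortest and is $O(\varepsilon^{-2}\log n)$-Lipschitz in its endpoints.

Second (*graphs*), for every constant $K$ there is a degree bound such that, for infinitely many $n$, every randomized rule whose paths are on average within a factor $K$ of shortest is maximally unstable on $n$-node simple graphs of that degree. For some input, changing one edge moves the law of the path by $\Omega_K(1)$ times the diameter of the whole class. The Lipschitz constant is therefore $\Omega_K(\sqrt n)$.

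Third (*tightness*), on all simple graphs a randomized, exponential-time rule attains the factor $1+\varepsilon$ with Lipschitz constant $O(\varepsilon^{-1}\sqrt{n\log n})$.

## 1 Introduction

GDA splits a large distribution shift into small ones (Kumar et al., 2020). Its error bounds grow with the length of the path (Wang et al., 2022), which led He et al. (2024) to generate intermediate domains on Wasserstein geodesics. Zeng et al. (2026) carried this program to graphs by generating intermediate graphs on FGW geodesics.

The endpoints of a generated path are noisy observations, so the path should change little when they change little. Geodesics fail this test even for two-point clouds. Between $\{\pm e_1\}$ and $\{\pm e_2\}$, an arbitrarily small rotation of the target decides which of two distant geodesics is used. However, bounds based on length do not require exact geodesics. A constant-speed path that is $K$ times longer changes them only by a constant factor. This leaves room for a trade:

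*Can a generated path be both nearly shortest and stable?*

**Contributions.** We call the ratio of expected path length to endpoint distance the *stretch*. Our results on the Lipschitz constant are as follows.

| Inputs of size $n$ | Stretch | Generator | Lipschitz constant |
|---|---|---|---|
| Uniform point clouds, any dimension | $1+\varepsilon$ | deterministic | $O(\varepsilon^{-2}\log n)$ |
| Simple graphs of degree at most $\Delta(K)$ | any constant $K$ | any, even randomized | $\Omega_K(\sqrt n)$, for infinitely many $n$ |
| All simple graphs | $1+\varepsilon$ | randomized | $O(\varepsilon^{-1}\sqrt{n\log n})$ |

For graphs (*lower bound*), Theorem 1 makes no computational assumption, and it allows intermediate graphs of any size with any real weights. The same construction shows that labels transported by approximate FGW couplings are unstable on a constant fraction of the nodes. For point clouds (*stable path*), Theorem 2 needs no density, separation or boundedness assumption. It regularizes the entropy of the transport *costs* and spreads the moving mass along its route. Finally (*tightness*), Theorem 3 matches the graph lower bound up to a factor $\sqrt{\log n}$.

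## 2 Related Works

**Geodesics between Graphs.** Sturm (2023) described Gromov–Wasserstein geodesics. Vayer et al. (2020) and Bauer et al. (2024; 2026) treated attributed versions. Breitung et al. (2026) proved hardness of approximation for related transport distances between graphs. These works concern a fixed pair of graphs, whereas we study how a path depends on the pair. Our question comes from Zeng et al. (2026), but we use none of their theorems.

**Stability of Optimal Transport.** Optimal maps are in general at best $1/2$-Hölder in the target (Gigli, 2011), and Hölder estimates hold for regular sources (Delalande & Mérigot, 2023). Entropic regularization (Cuturi, 2013) improves stability (Eckstein & Nutz, 2022; Divol et al., 2025), but has an additive bias and constants that depend on the scale of the data. A choice of paths between all pairs of points is called a bicombing in metric geometry (Basso, 2020). We know of no earlier construction for point clouds with near-optimal length and a scale-free, polylogarithmic Lipschitz constant.

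**Stable Algorithms.** We measure randomized outputs in earth mover's distance, following Varma & Yoshida (2021) and Kumabe & Yoshida (2023). The latter also use entropic regularization to stabilize matchings. Fleming & Yoshida (2024) derive sensitivity lower bounds for constraint satisfaction from PCP techniques. Dym et al. (2024) show that continuous canonicalization is often impossible and that distributions over alignments restore continuity. Our lower bound covers such distributions. Its outputs are also compared only up to isomorphism, so a change of alignment does not by itself imply a change of path.

**Rigid Graphs from Codes.** Encoding linear equations as graph symmetries is due to Cai et al. (1992), with a robust version by O'Donnell et al. (2014). Khot & Naor (2006) used quotients by codes as geometric counterexamples. We combine these ideas with good locally testable codes (Dinur et al., 2022; Panteleev & Kalachev, 2022) and robustly self-ordered graphs (Goldreich & Wigderson, 2021).

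## 3 Preliminaries

### 3.1 Notations

A graph is a tuple $\mathcal G=(\mathcal V,\mu,A,X)$. Here $(\mathcal V,\mu)$ is a standard Borel probability space, $A\in L^2(\mu\otimes\mu)$ is symmetric, and $X$ is a square-integrable Euclidean feature map. An $n$-node graph carries the uniform measure. Throughout, $n\ge3$ and logarithms are natural.

For couplings $\pi$ of $\mathcal G,\mathcal G'$ and $\kappa$ of $\mathcal G',\mathcal G''$, we write $\pi\kappa$ for their Markov composition and $\pi^{\mathsf T}$ for the reverse of $\pi$.

### 3.2 Fused Gromov–Wasserstein Space

**Definition 1 (FGW distance).** Fix $\alpha\in[0,1]$. The cost of a coupling $\pi$ of $\mathcal G,\mathcal G'$ is given by
$$
\operatorname{cost}(\pi)^2=\alpha\iint|A(u,u')-A'(v,v')|^2\,d\pi(u,v)\,d\pi(u',v')+(1-\alpha)\int|X(u)-X'(v)|^2\,d\pi(u,v),
$$
and $d(\mathcal G,\mathcal G')=\min_\pi\operatorname{cost}(\pi)$.

The minimum is attained, and identifying graphs at distance zero gives a complete separable metric space (Sturm, 2023; Bauer et al., 2024). Minkowski's inequality gives $\operatorname{cost}(\pi\kappa)\le\operatorname{cost}(\pi)+\operatorname{cost}(\kappa)$. The *straight path* along $\pi$ interpolates weights and features linearly on $(\mathcal V\times\mathcal V',\pi)$. Its length is at most $\operatorname{cost}(\pi)$.

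We use the following classes of $n$-node inputs.

- $\mathfrak P_n$ consists of point clouds. Here $A=0$ and $\alpha=0$, so $d$ is the Wasserstein distance $W_2$.
- $\mathfrak S_n$ consists of simple graphs with $X=0$, and $\mathfrak S_{n,\Delta}$ of those with maximum degree at most $\Delta$.
- $\mathfrak W_{n,\Delta}$ is defined like $\mathfrak S_{n,\Delta}$, but its edges carry weights in $[0,1]$.

For the graph classes, $\alpha\in(0,1]$ is arbitrary. Changing one edge moves a graph by at most $\sqrt{2\alpha}/n$. The diameter of $\mathfrak W_{n,\Delta}$ is at most $\sqrt{2\alpha\Delta/n}$.

## 4 Theoretical Foundation

Section 4.1 defines stretch and stability, and Section 4.2 states the lower bounds.

### 4.1 Problem Setup

A path is a continuous curve $\gamma$ from $[0,1]$ to the FGW space. It may leave the input class. We compare paths by $d_\infty(\gamma,\gamma')=\sup_t d(\gamma(t),\gamma'(t))$. We compare laws of paths by $\mathcal W=\inf\mathbb E\,d_\infty(\gamma,\gamma')$, where the infimum is over joint laws.

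**Definition 2 (Path generator).** A generator $\Gamma$ on a class assigns to each pair $\mathcal G_0,\mathcal G_1$ in the class a law $\Gamma(\mathcal G_0,\mathcal G_1)$ on paths from $\mathcal G_0$ to $\mathcal G_1$. It has *stretch* $K$ if the expected length is always at most $K\,d(\mathcal G_0,\mathcal G_1)$. It is *$L$-Lipschitz* if
$$
\mathcal W\big(\Gamma(\mathcal G_0,\mathcal G_1),\Gamma(\mathcal G_0',\mathcal G_1')\big)\le L\big(d(\mathcal G_0,\mathcal G_0')+d(\mathcal G_1,\mathcal G_1')\big)
$$
for all inputs in the class.

### 4.2 Instability on Graphs

**Theorem 1 (Short paths are unstable).** *For every $K\ge1$ there are $\Delta\in\mathbb N$, $c>0$ and infinitely many $n$ such that every generator $\Gamma$ of stretch $K$ on $\mathfrak S_{n,\Delta}$ has the following properties.*

*(i) There are $\mathcal G_0,\mathcal G_1,\mathcal G_1'$, with $\mathcal G_1,\mathcal G_1'$ differing in at most $\Delta$ edges, such that under every joint law of $\gamma\sim\Gamma(\mathcal G_0,\mathcal G_1)$ and $\gamma'\sim\Gamma(\mathcal G_0,\mathcal G_1')$,*
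$$
\mathbb P\big(d_\infty(\gamma,\gamma')\ge c\sqrt{\alpha/n}\big)\ge0.9 .
$$

*(ii) For some source and two targets that differ in one edge, the two laws are at $\mathcal W$-distance at least $c\sqrt{\alpha/n}$. Hence the Lipschitz constant of $\Gamma$ is at least $c\sqrt{n/2}$.*

*For generators of stretch $K$ on $\mathfrak W_{n,\Delta}$, statement (i) holds with the additional inequality*
$$
d_\infty(\gamma,\gamma')\ge\tfrac1{5000}\max\{d(\mathcal G_0,\mathcal G_1),d(\mathcal G_0,\mathcal G_1')\}\tag{1}
$$
*inside the event.*

The proof is in Appendices A.1–A.5. The jump in (ii) has the order of the diameter of the class, so its dependence on $n$ is optimal. The constant in (1) does not depend on $K$. Two geodesics from $\mathcal G_0$ are never further apart than twice the maximum in (1). On these inputs, extra length therefore gains at most an absolute factor over an arbitrary choice of geodesics.

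The proof also applies to discrete paths with $T$ steps, each of length at most $K\,d(\mathcal G_0,\mathcal G_1)/T$, once $T$ exceeds a constant depending on $K$.

Intuitively, the hard graphs consist of a rigid scaffold that carries many dials. The symmetries of the scaffold form an error-correcting code, and each symmetry turns the dials. A short path selects one symmetry and turns the dials the remaining way, so it can turn most dials only slightly. If one dial of the target receives a half-turn, the path must typically select another symmetry. The main step shows that paths selecting different symmetries are far apart, even up to isomorphism.

The instability also reaches labels. For source labels $Y$ and a coupling $(U,U')\sim\pi$, let $\widehat Y_\pi(v)=\mathbb E[Y(U)\mid U'=v]$.

**Corollary 1 (Transported labels).** *Let $K,\Delta,c,n$ be as in Theorem 1. Suppose a randomized rule returns, for each pair in $\mathfrak S_{n,\Delta}$, a coupling whose expected cost is at most $K$ times the optimum. Then there are a source with labels in $\{0,1\}$ and two targets differing in at most $\Delta$ edges such that, under every joint law of the two outputs, $\sum_v|\widehat Y_\pi(v)-\widehat Y_{\pi'}(v)|\ge cn$ with probability at least $0.9$.*

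## 5 Methodology

We now construct the two generators. Fix $\varepsilon\in(0,1]$.

**Point clouds.** Let the source be $x_1,\dots,x_n$ and the target $y_1,\dots,y_n$, at $W_2$-distance $r$. If $r=0$, return the constant path. Otherwise put
$$
c_{ij}=|x_i-y_j|^2,\qquad \omega_{ij}=1+c_{ij}/r^2,\qquad \beta=\frac{\varepsilon}{10\log(3n)} .
$$
Let $P$ be the doubly stochastic matrix that minimizes the strictly convex function
$$
\Phi(P)=\sum_{i,j}a_{ij}(1+\beta\log a_{ij}),\qquad a_{ij}=\omega_{ij}P_{ij}.\tag{2}
$$
Let $h:[0,1]\to[0,1]$ be piecewise linear through $(0,0)$, $(\frac\varepsilon2,\frac12)$, $(1-\frac\varepsilon2,\frac12)$ and $(1,1)$. Draw $(i,j)$ with probability $P_{ij}/n$, and independently draw $s$ uniformly from $[0,1]$. Define $\gamma(t)$ as the law of
$$
\begin{cases}x_i+2t\,h(s)\,(y_j-x_i),&t\le\frac12,\\[2pt] y_j+2(1-t)\,h(1-s)\,(x_i-y_j),&t\ge\frac12.\end{cases}\tag{3}
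$$
The two formulas agree at $t=\frac12$ because $h(1-s)=1-h(s)$.

**Theorem 2 (Stable paths for point clouds).** *In every dimension, (2) and (3) define a deterministic generator on $\mathfrak P_n$ that is $200\,\varepsilon^{-2}\log(3n)$-Lipschitz and satisfies*
$$
W_2(\gamma(t),\gamma(t'))\le(1+\varepsilon)\,r\,|t-t'| .
$$

The proof is in Appendix A.6. Intuitively, (2) gives each route a temperature proportional to $r^2+c_{ij}$, so long and short routes are both stabilized at their own scale. This alone is not enough, because rerouting a mass $m$ between separated atoms costs order $\sqrt m$ in $W_2$. In (3), routes with a common endpoint stay connected through it. Mass can then slide from one route to another at a cost linear in $m$.

**Simple graphs.** Let $k=\lceil2/\varepsilon\rceil$, and let $\mathcal S$ be the set of $k$-tuples of permutations of the $n$ nodes. Each $S\in\mathcal S$ defines a coupling by averaging its $k$ matchings. If the inputs are at distance zero, return the constant path. Otherwise sample $S$ with
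$$
\mathbb P(S)\propto\operatorname{cost}(S)^{-2\lambda},\qquad\lambda=\frac{2\log|\mathcal S|}{\varepsilon},\tag{4}
$$
and return the straight path along $S$.

**Theorem 3 (Near-optimal stability for graphs).** *The generator (4) has stretch $1+\varepsilon$ on $\mathfrak S_n$ and is $30\,\varepsilon^{-1}\sqrt{n\log n}$-Lipschitz.*

The proof is in Appendix A.7.

**Remark.** Rule (4) is the power form (Epasto et al., 2020) of the exponential mechanism (McSherry & Talwar, 2007). It shows that Theorem 1 is nearly tight, and we do not claim that it can be sampled efficiently.

## 6 Conclusions

For uniform point clouds, a slight increase in length gives paths with a logarithmic Lipschitz constant. For simple graphs, the best constant at any fixed stretch above one is $\sqrt n$ up to a factor $\sqrt{\log n}$, along an infinite sequence of sizes. A stability guarantee for FGW path generation that is comparable to the IID one therefore needs assumptions on the graphs. Bounded degree, longer paths and randomization are not enough in general.

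# Appendix

## A Proof

For the graph results we may take $\alpha=1$. The inputs have no features, and deleting features from intermediate graphs cannot increase lengths or distances. Between featureless graphs, $d$ scales by $\sqrt\alpha$.

### A.1 Rounding of Couplings

For $n\times n$ matrices $A,A'$ with entries in $\{0,1\}$ and permutations $\sigma,\tau$, put
$$
D(\sigma,\tau)=\sum_{u,u'}|A(u,u')-A'(\sigma u,\tau u')| .
$$
By Birkhoff's theorem, any coupling $\pi$ is the average of a random matching $\sigma$. If $\tau$ is an independent copy of $\sigma$, then $D(\pi):=n^2\operatorname{cost}(\pi)^2=\mathbb E\,D(\sigma,\tau)$.

**Lemma 1 (after Pikhurko, 2010).** $\mathbb E\,D(\sigma,\sigma)\le3D(\pi)$.

*Proof.* Take a third independent copy $\sigma'$. Pass from $A(u,u')$ to $A'(\sigma u,\tau u')$, then to $A(\sigma'^{-1}\sigma u,u')$, and then to $A'(\sigma u,\sigma u')$. Summing the three differences gives $D(\sigma,\sigma)\le D(\sigma,\tau)+D(\sigma',\tau)+D(\sigma',\sigma)$. Take expectations. ∎

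### A.2 Construction of the Code

We use two published results.

**Fact 1 (Panteleev & Kalachev, 2022, Theorem 1).** For every prime $p$ there are $w,s_0,\delta_0>0$ and infinitely many $N$ with the following property. There is a matrix $Q$ over $\mathbb F_p$, with at most $w$ nonzero entries per row and column, whose kernel $\mathcal C\subset\mathbb F_p^N$ has dimension at least $N/4$ and minimum distance at least $\delta_0N$. Moreover, for every $x$, the Hamming weight of $Qx$ is at least $s_0$ times the Hamming distance from $x$ to $\mathcal C$.

**Fact 2 (Goldreich & Wigderson, 2021).** There are absolute constants $d_0,g_0>0$ such that, for every large $m$, some $m$-node graph of degree at most $d_0$ has the following property. For every permutation $\sigma$, its edge set $E$ satisfies $|E\,\triangle\,\sigma E|\ge g_0\,|\{u:\sigma u\ne u\}|$.

Given $K$, define for a prime $p$
$$
J=\lfloor p^{1/3}\rfloor,\qquad\rho=300Kp^{-1/4},\qquad\zeta=\frac1{1000\sqrt p}.
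$$
Fix $p$ large enough for estimate (8) below, and so that
$$
5\zeta\le\rho,\quad 2\rho+20J\zeta\le\tfrac12,\quad 4\rho+p^{-1/2}<\frac{J}{75\sqrt p},\quad 25(\rho+p^{-1/2})^2\le0.01.\tag{5}
$$
Through Appendix A.5, implicit constants depend only on $p$. For $z\in\mathbb F_p$, let $|z|\le p/2$ be the cyclic distance from $z$ to $0$. For $y\in\mathbb F_p^M$, let $\|y\|^2=\frac1M\sum_k|y_k|^2/p^2$.

**Lemma 2 (Code).** *For infinitely many $M$ there is a homogeneous linear system over $\mathbb F_p$ with $O(M)$ variables and equations, where $M$ of the variables are called outputs, with the following properties. Let $\mathcal Y\subset\mathbb F_p^M$ be the space of output vectors of solutions.*

*(a) Each equation has $O(1)$ variables, and each variable lies in $O(1)$ equations. An assignment that violates $m$ equations differs from a solution in $O(m)$ variables.*

*(b) Every $\theta\in\mathbb F_p^M$ has some $y\in\mathcal Y$ with $\|\theta-y\|^2\le5/p$.*

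*(c) Every nonzero $y\in\mathcal Y$ has at least $M/(25p)$ nonzero coordinates, and $\|jy\|\ge J/(30\sqrt p)$ for some $1\le j\le2J$.*

*Proof.* Take $\mathcal C$ from Fact 1 with $N$ large, and put $M=2\dim\mathcal C\in[N/2,2N]$. Put $\eta=1/(8p^2\log p)$. The outputs will be sparse random combinations of code symbols, in the spirit of Alon et al. (1992).

*Supports.* For each $k\le M$, let $T_k$ consist of $D_0$ independent uniform indices from $\{1,\dots,N\}$. The probability that some set of at least $\delta_0N/2$ indices is missed by more than $\eta M$ of the $T_k$ is at most $2^{N+M}(1-\delta_0/2)^{D_0\eta M}$. This is below $1$ for a large constant $D_0$, so fix sets for which it does not happen.

Delete from all $T_k$ the indices that lie in more than $4D_0/\delta_0$ of them. At most $\delta_0N/2$ indices are deleted. The support of every nonzero codeword therefore still meets at least $(1-\eta)M$ of the $T_k$.

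Let row $k$ of a matrix $B$ have independent uniform entries on $T_k$ and zeros elsewhere. Then
$$
\mathbb P(Bx=y)\le p^{-(1-\eta)M}\qquad\text{for all }x\in\mathcal C\setminus\{0\},\ y\in\mathbb F_p^M.\tag{6}
$$
The system is $Qx=0$, $y=Bx$, with outputs $y$. Property (a) follows from Fact 1, since $B$ has $O(1)$ nonzero entries per row and column.

*Covering.* Draw $x$ uniformly from $\mathcal C$ and $e$ uniformly from the box $\{e:|e_k|\le\sqrt p\text{ for all }k\}$. Both sets have at least $p^{M/2}$ elements. By (6), the collision probability of $Bx+e$, averaged over $B$, is at most $p^{-M}+p^{-(1-\eta)M}$. Hence, with probability at least $1/2$ over $B$, the support $Z$ of $Bx+e$ has density at least $p^{-\eta M}/4$.

Let $m_0$ be the mean Hamming distance from a uniform vector to $Z$. McDiarmid's inequality gives $p^{-\eta M}/4\le \exp(-2m_0^2/M)$, so $m_0<M/(2p)$ for large $M$. More than half of all vectors are thus within Hamming distance $M/p$ of $Z$, and every $\theta$ is a sum of two such vectors. So for some $y\in\mathcal Y$ we have $|\theta_k-y_k|\le2\sqrt p$ outside a set of at most $2M/p$ coordinates. This gives (b).

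*Separation.* Put $\psi(z)=\min\{|z|,p/(4J)\}^2$. We claim that, with probability tending to $1$,
$$
\textstyle\sum_k\psi(y_k)\ge Mp/100\qquad\text{for all nonzero }y\in\mathcal Y.\tag{7}
$$
For large $p$,
$$
\sum_{z\in\mathbb F_p}e^{-100\psi(z)/p}\le1+\frac{\sqrt{\pi p}}{10}+p\,e^{-100p/(16J^2)}\le\frac{\sqrt p}5.\tag{8}
$$
Hence at most $(e\sqrt p/5)^M$ vectors violate the inequality in (7). By (6) and a union bound over $\mathcal C$, (7) fails with probability at most $(ep^\eta/5)^M\to0$. Fix $B$ satisfying both (b) and (7).

Since $\psi\le p^2/4$, (7) gives the first part of (c). For the second part, each $z\in\mathbb F_p$ has some $1\le j_0\le J$ with $|j_0z|\ge\min\{J|z|,p/4\}$: take the largest $j_0\le J$ with $j_0|z|\le p/2$. Averaging $|j_0z|^2\le2|jz|^2+2|(j+j_0)z|^2$ over $1\le j\le J$ gives
$$
\frac1{2J}\sum_{j=1}^{2J}|jz|^2\ge\frac{J^2\psi(z)}8 .
$$
By (7), the average of $\|jy\|^2$ over $j\le2J$ is at least $J^2/(800p)$. ∎

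### A.3 Construction of the Graphs

Build a simple graph $R$ with five types of nodes.

1. There is an *anchor* $z_i$ for each variable or equation $i$. The anchors are joined by the graph of Fact 2.
2. For each variable $i$ and $a\in\mathbb F_p$, there is a *value node* $(i,a)$ adjacent to $z_i$.
3. Each $(i,a)$ has its own neighbor of type 3.
4. That neighbor has its own neighbor of type 4, which is also adjacent to $(i,a+1)$.
5. For each equation $j$ and each satisfying assignment $\xi$ of its variables, there is a node $(j,\xi)$. It is adjacent to $z_j$ and to every $(i,\xi_i)$.

Let $\Delta_0=O(1)$ be the maximum degree so far. Attach private leaves until each node of type $t$ has degree $\Delta_0+t$. The graph $R$ has $\Theta(M)$ nodes and bounded degree. Every solution $x$ of the system induces an automorphism of $R$ with $(i,a)\mapsto(i,a+x_i)$.

**Lemma 3 (Rigidity).** *Let $\pi$ couple $R$ with itself, and let $P$ be its doubly stochastic matrix. There is $y\in\mathcal Y$ with*
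$$
\sum_{k\text{ output}}\ \sum_{a\in\mathbb F_p}\big[1-P\big((k,a),(k,a+y_k)\big)\big]\le C_0D(\pi),
$$
*where $C_0\ge1$ depends only on $p$.*

*Proof.* First let $\sigma$ be a permutation and put $m=D(\sigma,\sigma)$. Call $u$ *clean* if $\sigma$ maps the neighborhood of $u$ onto that of $\sigma u$. At most $m$ nodes are not clean. A clean node keeps its degree, and hence its type.

Extend the restriction of $\sigma$ to the clean anchors to a permutation of all anchors. This permutation breaks $O(m)$ anchor edges. By Fact 2, $\sigma$ therefore fixes all but $O(m)$ anchors. Call $i$ *good* if $\sigma z_i=z_i$ and all nodes within distance two of $z_i$ are clean. All but $O(m)$ indices are good.

For a good variable $i$, the map $\sigma$ permutes the value nodes of $i$ and preserves the paths with types $2,3,4,2$. Hence $\sigma(i,a)=(i,a+x_i)$ for some $x_i$. Put $x_i=0$ for the other variables. If an equation $j$ and all its variables are good, then $\sigma(j,0)$ is a type-5 neighbor of $z_j$ adjacent to all the corresponding $(i,x_i)$. So $x$ satisfies equation $j$.

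Thus $x$ violates $O(m)$ equations. By Lemma 2(a), there is $y\in\mathcal Y$ such that $\sigma(k,a)=(k,a+y_k)$ for all $a$, except at $O(m)$ outputs $k$.

Now write $\pi$ as the average of a random matching, with independent copies $\sigma,\sigma',\tau$. Let $m(\sigma,\sigma')$ count the nodes $u$ for which $\sigma u$ and $\sigma'u$ have different neighborhoods. Then $m(\sigma,\sigma')\le D(\sigma,\tau)+D(\sigma',\tau)$. With Lemma 1, we can fix $\sigma$ such that
$$
D(\sigma,\sigma)+\mathbb E_{\sigma'}m(\sigma,\sigma')\le5D(\pi).
$$
Take $y$ from this $\sigma$. A value node has a private leaf, so no other node has the same neighborhood. Hence the sum in the lemma is at most $O(D(\sigma,\sigma))+\mathbb E_{\sigma'}m(\sigma,\sigma')$. ∎

Put $b=\lceil1800C_0p\rceil$. Replace each node of $R$ by a *block* of $b$ nodes and each edge by a complete bipartite graph. Call the result $R_b$. Its node set $\mathcal V$ has size $n=\Theta(M)$.

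We use one of two profiles $f:\mathbb F_p\to[0,1]$:

- for simple graphs, $f$ is the indicator of $\{1,\dots,(p-1)/2\}$;
- for weighted graphs, $f(a)=(1+\cos(2\pi a/p))/2$.

For $\theta\in\mathbb F_p^M$, form $\mathcal G_\theta$ from $R_b$ as follows. For every output $k$ and every $a$, join the first two nodes of block $(k,a)$ by an edge of weight $f(a-\theta_k)$. These graphs have degrees at most some constant $\Delta\ge p$. Changing one coordinate of $\theta$ changes at most $p$ edges. The source will be $\mathcal G_0$, corresponding to $\theta=0$.

**Through Appendix A.5, costs and distances are measured in units of $\sqrt{2Mp}/n$.**

Let $F(z)=\frac1p\sum_a(f(a)-f(a+z))^2$. It equals $2|z|/p$ for the first profile and $\frac12\sin^2(\pi z/p)$ for the second. In both cases $F(z)\ge2|z|^2/p^2$. The identity coupling of $\mathcal G_\theta,\mathcal G_{\theta'}$ has squared cost $\frac1M\sum_kF(\theta_k-\theta_k')$. Since $\mathcal G_y$ is isomorphic to $\mathcal G_0$ for $y\in\mathcal Y$, Lemma 2(b) gives, for every $\theta$,
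$$
d(\mathcal G_0,\mathcal G_\theta)\le3p^{-1/4}\ \text{ for both profiles},\qquad d(\mathcal G_0,\mathcal G_\theta)\le5p^{-1/2}\ \text{ for the second}.\tag{9}
$$

Call a coupling $\pi$ of $\mathcal V$ with itself *admissible* if it has cost at most $1$ between some $\mathcal G_\theta$ and $\mathcal G_{\theta'}$. For $(U,U')\sim\pi$, let $\operatorname{err}(\pi,y)$ be $n$ times the probability that $U$ lies in some output block $(k,a)$ while $U'$ lies outside block $(k,a+y_k)$.

**Lemma 4 (Shift of a coupling).** *Each admissible $\pi$ has a unique $y(\pi)\in\mathcal Y$ with $\operatorname{err}(\pi,y(\pi))\le M/100$. Moreover:*

*(a) If the three pair laws of $(U,U',U'')$ are admissible, then $y(U,U'')=y(U,U')+y(U',U'')$. In particular, $y(\pi^{\mathsf T})=-y(\pi)$.*

*(b) If $\pi$ has cost at most $1$ between $\mathcal G_\theta$ and $\mathcal G_{\theta'}$, then $\|\theta+y(\pi)-\theta'\|\le\operatorname{cost}(\pi)+p^{-1/2}$.*

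*Proof.* The added edges have $L^2$ norm at most one unit. So $\pi$ has cost at most three units between $R_b$ and itself. Its projection to $R$ then has $D\le18Mp/b^2$. Lemma 3 gives $y$ with $\operatorname{err}(\pi,y)\le18C_0Mp/b\le M/100$.

Distinct $y,y'\in\mathcal Y$ differ at $M/(25p)$ or more outputs, and each output has $pb$ nodes. Hence
$$
\operatorname{err}(\pi,y)+\operatorname{err}(\pi,y')\ge bM/25>3M/100.
$$
This gives uniqueness. It also gives (a), because a union bound shows that the sum of the two shifts has error at most $2M/100$ for $(U,U'')$. The triple $(U,U',U)$ gives the formula for $\pi^{\mathsf T}$.

For (b), write $y=y(\pi)$. Suppose both ends of the added edge in block $(k,a)$ are sent to block $(k,a+y_k)$. They then meet a weight of at most $f(a+y_k-\theta'_k)$. Counting both orientations of each added edge,
$$
2Mp\operatorname{cost}(\pi)^2\ge2\sum_{k,a}\big(f(a-\theta_k)-f(a+y_k-\theta_k')\big)_+^2-\frac{2M}{100}.
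$$
Both profiles have a reflection symmetry, so the positive parts carry half of each sum of squares. Using $F(z)\ge2|z|^2/p^2$, we obtain $\operatorname{cost}(\pi)^2\ge\|\theta+y-\theta'\|^2-1/(100p)$. ∎

### A.4 Nearby Short Paths Select the Same Symmetry

Let $\mathcal H$ be any graph. A *frame* of $\mathcal H$ is a coupling of $\mathcal G_0$ with $\mathcal H$ of cost at most $1/2$. For two frames of $\mathcal H$, the coupling $\pi\pi'^{\mathsf T}$ is admissible, and we put $[\pi,\pi']=y(\pi\pi'^{\mathsf T})$.

Glue three frames conditionally independently over $\mathcal H$. Lemma 4(a) gives
$$
[\pi,\pi'']=[\pi,\pi']+[\pi',\pi''],\qquad\text{and hence}\qquad[\pi,\pi]=0.\tag{10}
$$
So $[\pi,\pi']=0$ defines an equivalence relation, written $\pi\approx\pi'$.

If $\kappa$ couples $\mathcal H$ with $\mathcal H'$, and $\pi\kappa,\pi'\kappa$ are also frames, then
$$
[\pi\kappa,\pi'\kappa]=[\pi,\pi'].\tag{11}
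$$
To see this, draw a node of $\mathcal H'$ and, given it, two independent nodes $v_1,v_2$ of $\mathcal H$ through $\kappa$. Conditionally independently, draw $U$ from $v_1$ through $\pi$, draw $U'$ from $v_2$ through $\pi$, and draw $U''$ from $v_2$ through $\pi'$. The shifts of $(U,U')$, $(U',U'')$ and $(U,U'')$ are $[\pi\kappa,\pi\kappa]=0$, $[\pi,\pi']$ and $[\pi\kappa,\pi'\kappa]$. Now apply Lemma 4(a).

**Lemma 5 (Short moves agree).** *Let $\pi$ be a frame of $\mathcal H$ of cost at most $\rho$. If $\omega,\omega'$ couple $\mathcal H$ with $\mathcal H'$ and have cost at most $5\zeta$, then $\pi\omega\approx\pi\omega'$.*

*Proof.* First let $\varphi$ be a frame of any graph with cost at most $2\rho$, and let $\kappa$ be a self-coupling of that graph with cost at most $10\zeta$. We claim that $\varphi\approx\varphi\kappa$.

By (5), $\varphi\kappa^j$ is a frame for $j\le2J$. Put $y=[\varphi,\varphi\kappa]$. Equations (10) and (11) give $[\varphi,\varphi\kappa^j]=jy$. By Lemma 4(b) and (5),
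$$
\|jy\|\le4\rho+20J\zeta+p^{-1/2}<\frac{J}{50\sqrt p}+\frac{J}{75\sqrt p}=\frac{J}{30\sqrt p}
$$
for all $j\le2J$. Lemma 2(c) forces $y=0$, which proves the claim.

The claim gives $\pi\omega\approx\pi\omega\omega'^{\mathsf T}\omega'$ and $\pi\omega\omega'^{\mathsf T}\approx\pi$. Composing the second relation with $\omega'$ and using (11) finishes the proof. ∎

Call a path from $\mathcal G_0$ to $\mathcal G_\theta$ *short* if its length is at most $\rho$. Partition $[0,1]$ at times $0=t_0<\dots<t_m=1$ so that each piece of the path has diameter at most $\zeta$. Put $\mathcal H_i=\gamma(t_i)$, with $\mathcal H_0=\mathcal G_0$ and $\mathcal H_m=\mathcal G_\theta$. Choose optimal couplings $\kappa_i$ of $\mathcal H_i,\mathcal H_{i+1}$.

Let $\pi_0$ be the identity and $\pi_{i+1}=\pi_i\kappa_i$. Each $\pi_i$ has cost at most $\rho$. Define $y(\gamma)=y(\pi_m)$. Lemma 4(b) gives
$$
\|\theta-y(\gamma)\|\le\rho+p^{-1/2}.\tag{12}
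$$

**Lemma 6 (Local constancy).** *Let $M\ge\zeta^{-2}$, and let $\theta,\theta'$ differ in at most one coordinate. If short paths $\gamma$ to $\mathcal G_\theta$ and $\gamma'$ to $\mathcal G_{\theta'}$ satisfy $d_\infty(\gamma,\gamma')\le\zeta$, then $y(\gamma)=y(\gamma')$ for all choices of partitions and couplings.*

*Proof.* Use primes for the objects belonging to $\gamma'$. Merging the two partitions gives a sequence of pairs $(i,j)$ from $(0,0)$ to $(m,m')$ that raises one index at a time. We can arrange that the closed pieces beginning at $t_i$ and $t_j'$ always share a time, where the piece beginning at $1$ is $\{1\}$. Hence $d(\mathcal H_i,\mathcal H_j')\le3\zeta$ along the sequence.

Choose couplings $\omega_{i,j}$ of cost at most $3\zeta$, using the identity at both ends. This is allowed at the last pair because the identity has cost at most $M^{-1/2}\le\zeta$ there.

We show by induction that $\pi_i\omega_{i,j}\approx\pi_j'$. It holds at $(0,0)$. Lemma 5 and (11) handle the two kinds of step:
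$$
\pi_{i+1}\omega_{i+1,j}=\pi_i(\kappa_i\omega_{i+1,j})\approx\pi_i\omega_{i,j}\approx\pi_j',
$$
$$
\pi_i\omega_{i,j+1}\approx\pi_i(\omega_{i,j}\kappa_j')\approx\pi_j'\kappa_j'=\pi_{j+1}'.
$$
At the last pair we get $y(\pi_m\pi_{m'}'^{\mathsf T})=0$. By Lemma 4(a), $y(\pi_m)=y(\pi_{m'}')$. ∎

In particular, $y(\gamma)$ is well defined and locally constant on the closed set of short paths to $\mathcal G_\theta$. It is therefore measurable.

### A.5 Proof for Instability

*Proof of Theorem 1.* Let $\gamma_\theta\sim\Gamma(\mathcal G_0,\mathcal G_\theta)$. By (9) and Markov's inequality, $\gamma_\theta$ is short with probability at least $0.99$. Let $q(\theta,k)$ be the probability that either $\gamma_\theta$ is not short or $|\theta_k-y(\gamma_\theta)_k|\ge p/5$. By (12) and (5), for every $\theta$,
$$
\frac1M\sum_kq(\theta,k)\le0.01+25(\rho+p^{-1/2})^2\le0.02 .
$$
Draw $(\theta,k)$ uniformly, and obtain $\theta'$ by adding $(p-1)/2$ to coordinate $k$. Then $(\theta',k)$ is also uniform. So some choice satisfies $q(\theta,k)+q(\theta',k)\le0.04$. Fix it.

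Under any joint law, with probability at least $0.96$ both paths are short and both residuals at coordinate $k$ are smaller than $p/5$. Since $2p/5<(p-1)/2$, this forces $y(\gamma_\theta)\ne y(\gamma_{\theta'})$. By Lemma 6,
$$
d_\infty(\gamma_\theta,\gamma_{\theta'})>\zeta .
$$
In the original normalization, $\zeta$ units equal $\sqrt{2M}/(1000n)=\Omega(n^{-1/2})$. This proves (i). For the second profile, (9) bounds both source-target distances by $5000\zeta$, which proves (1).

For (ii), change $\mathcal G_\theta$ into $\mathcal G_{\theta'}$ one edge at a time. This takes at most $p$ steps inside $\mathfrak S_{n,\Delta}$. By the triangle inequality for $\mathcal W$, some step moves the law by at least $0.96\zeta/p$ units. Decreasing $c$ finishes the proof. ∎

For discrete paths, use the given graphs as the $\mathcal H_i$. By (9), their steps have length at most $\zeta$ once $T\ge3000Kp^{1/4}$.

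*Proof of Corollary 1.* Apply the same averaging to $y(\pi)$, with "short" meaning $\operatorname{cost}(\pi)\le\rho$. It gives $\theta,\theta'$ for which, with probability at least $0.96$, the shifts $y=y(\pi)$ and $y'=y(\pi')$ are defined and distinct.

Label the output blocks $(k,0)$ of the source by $1$ and all other nodes by $0$. Let $\mathcal B$ be the union of the target blocks $(k,y_k)$ with $y_k\ne y_k'$. Then $|\mathcal B|\ge bM/(25p)\ge M/25$. By Lemma 4,
$$
\sum_{v\in\mathcal B}\widehat Y_\pi(v)\ge|\mathcal B|-\frac M{100},\qquad\sum_{v\in\mathcal B}\widehat Y_{\pi'}(v)\le\frac M{100}.
$$
The difference is at least $M/50\ge cn$, after decreasing $c$ if needed. ∎

### A.6 Proof for Stable Paths between Point Clouds

**Lemma 7 (Sliding mass).** *Let $v_1,\dots,v_n$ be vectors, and let $\nu_j$ be the law of $h(s)v_j$ for uniform $s$. For positive probability vectors $u,u'$,*
$$
W_2^2\Big(\sum_ju_j\nu_j,\sum_ju_j'\nu_j\Big)\le\frac2{\varepsilon^2}\sum_j|v_j|^2\frac{(u_j-u_j')^2}{\max\{u_j,u_j'\}} .
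$$

*Proof.* Put $m_j=\max\{u_j,u_j'\}$ and $\ell_j=|v_j||u_j-u_j'|/(\varepsilon m_j)$. The measure $u_j\nu_j$ is the image of Lebesgue measure on $[0,u_j]$ under $z\mapsto h(1-z/u_j)v_j$, and likewise for $u_j'$.

Pair points with equal $z\le\min\{u_j,u_j'\}$. Since $h$ is $1/\varepsilon$-Lipschitz, they are at most $\ell_j$ apart. The remaining mass on branch $j$ lies within $\ell_j$ of the origin, because $h(0)=0$. The two measures have equal total remaining mass. Pair it arbitrarily and use $|x-x'|^2\le2|x|^2+2|x'|^2$. The total cost is at most $2\sum_jm_j\ell_j^2$. ∎

*Proof of Theorem 2.* Write $\ell=\log(3n)$, so that $\beta\ell=\varepsilon/10$.

*Step 1: length.* An optimal permutation has $\sum a_{ij}=2n$ and $a_{ij}\le n+1$. Hence $\min\Phi\le2n(1+\beta\ell)$. On the other hand, $a\log a\ge-a\log n-1/n$ for $a\ge0$, so $\Phi(P)\ge(1-\beta\ell)\sum a_{ij}-\beta n$. The minimizer therefore satisfies
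$$
\frac1n\sum a_{ij}\le\frac{2+0.3\varepsilon}{1-0.1\varepsilon}\le2+\varepsilon,\qquad\text{and so}\qquad\frac1n\sum c_{ij}P_{ij}\le(1+\varepsilon)r^2.\tag{13}
$$
Since $4\int_0^1h^2=1+\varepsilon/3$, the random point (3) has $L^2$ speed at most $(1+\varepsilon)r$.

*Step 2: moving the inputs.* Take two input pairs, and let $\delta$ be the sum of the distance between the sources and the distance between the targets. The generator does not depend on the order of the points. So we may match the sources optimally, match the targets optimally, and move all points linearly over a unit parameter interval. Dots denote derivatives in this parameter.

The distance $r$ is $\delta$-Lipschitz in the parameter. If it vanishes somewhere, its two end values sum to at most $\delta$. Step 1 then puts the two paths within $3\delta$ of each other. So assume that $r>0$ throughout.

The minimizer $P$ has positive entries, since $a\log a$ has derivative $-\infty$ at zero. The Hessian of $\Phi$ is positive definite, so $P$ is smooth in $\omega$ by the implicit function theorem. The following calculation therefore holds almost everywhere.

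*Step 3: stability of the coupling.* The gradient of $\Phi$ has entries $\omega_{ij}(1+\beta+\beta\log a_{ij})$. It is orthogonal to all matrices with zero row and column sums, and hence so is its derivative. Put $g_{ij}=1+2\beta+\beta\log a_{ij}$. Testing the derivative against $\dot P$ gives
$$
\beta\sum\omega_{ij}\frac{\dot P_{ij}^2}{P_{ij}}=-\sum g_{ij}\dot\omega_{ij}\dot P_{ij}.
$$
By the Cauchy–Schwarz inequality,
$$
\beta^2\sum\omega_{ij}\frac{\dot P_{ij}^2}{P_{ij}}\le\sum P_{ij}g_{ij}^2\frac{\dot\omega_{ij}^2}{\omega_{ij}}.\tag{14}
$$
With $v_{ij}=|\dot x_i-\dot y_j|$, differentiating $\omega_{ij}$ gives
$$
\frac{\dot\omega_{ij}^2}{\omega_{ij}}\le\frac8{r^2}\big(v_{ij}^2+\omega_{ij}\delta^2\big).
$$

We also have $a_{ij}g_{ij}^2\le4a_{ij}+1/n$. Indeed, $a_{ij}\le3n$ by (13), and $|g_{ij}|\le2$ when $a_{ij}\ge1/(3n)$. For smaller $a_{ij}$, use $g_{ij}^2\le4+2\beta^2\log^2a_{ij}$ and the fact that $a\log^2a$ increases on $(0,1/9]$. Dividing by $\omega_{ij}\ge1$ also gives $P_{ij}g_{ij}^2\le4P_{ij}+1/n$.

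Every doubly stochastic matrix $P'$, including the constant one, satisfies $\frac1n\sum P_{ij}'v_{ij}^2\le\delta^2$. Substituting these estimates into (14), and using $c_{ij}\le r^2\omega_{ij}$ and (13), yields
$$
\frac1n\sum c_{ij}\frac{\dot P_{ij}^2}{P_{ij}}\le\frac8{\beta^2}\big(5\delta^2+13\delta^2\big)=\Big(\frac{12\delta}\beta\Big)^2.\tag{15}
$$

*Step 4: stability of the path.* Fix $t$. The point (3) is a convex combination of $x_i$ and $y_j$. So moving the points with $P$ fixed moves $\gamma(t)$ at speed at most $\delta$.

To change $P$ with the points fixed, apply Lemma 7 around each $x_i$ when $t\le\frac12$, and around each $y_j$ when $t\ge\frac12$. This is possible because the row and column sums of $P$ are constant. It shows that $\gamma(t)$ is Lipschitz in the parameter. By (15), its metric speed is almost everywhere at most
$$
\delta+\frac{\sqrt2}\varepsilon\cdot\frac{12\delta}\beta\le200\,\varepsilon^{-2}\ell\,\delta .
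$$
Integrating over the parameter proves the theorem. ∎

### A.7 Proof for the Graph Upper Bound

*Proof of Theorem 3.* Let $r$ be the distance between the inputs. Write an optimal coupling as the average of a random matching, and draw $k$ independent copies. By Lemma 1, their average has expected squared cost at most $(1+2/k)r^2$. Hence, with $C_S=\operatorname{cost}(S)^2$, we have $\min_SC_S\le(1+\varepsilon)r^2$.

For $r>0$, Hölder's inequality gives
$$
\mathbb E\,C_S=\frac{\sum_SC_S^{1-\lambda}}{\sum_SC_S^{-\lambda}}\le|\mathcal S|^{1/\lambda}\min_SC_S\le e^{\varepsilon/2}(1+\varepsilon)r^2\le(1+\varepsilon)^2r^2 .
$$
So the stretch is at most $1+\varepsilon$.

Take a second input pair at distance $r'$, and define $\delta$ as in Appendix A.6. Put $r_*=\min\{r,r'\}$, so that $r+r'\le2r_*+\delta$. If $r_*=0$, the stretch bound gives $\mathcal W\le3\delta$. Assume now that $r_*>0$.

The law of the path does not depend on the order of the nodes. By Lemma 1, we may reorder the second pair so that the adjacency matrices change in at most $3n^2\delta^2$ entries in total. All entries are $0$ or $1$, so $|C_S-C_S'|\le3\delta^2$ for every $S$. Hence $|\log C_S-\log C_S'|\le3\delta^2/r_*^2$.

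Each of the two sampling laws is therefore at least $1-q$ times the other, where
$$
q=\min\{1,6\lambda\delta^2/r_*^2\}\le\sqrt{6\lambda}\,\delta/r_* .
$$
Couple them maximally. Conditionally on either sample, the two samples disagree with probability at most $q$.

If $S=S'$, the straight paths are within $\sqrt3\,\delta$ of each other. Otherwise, passing through the sources, they are within $\sqrt{C_S}+\delta+\sqrt{C'_{S'}}$. Therefore
$$
\mathcal W\le2\delta+q(1+\varepsilon)(r+r')\le\big(4+4\sqrt{6\lambda}\big)\delta .
$$
Since $\lambda\le6\varepsilon^{-2}n\log n$, the theorem follows. ∎

## B Limitations and Future Directions

- **Worst-case inputs.** Theorem 1 holds along an infinite sequence of sizes, and we have not quantified how $\Delta$ and $c$ depend on $K$. It concerns generated paths and transported labels. It does not bound the accuracy of a particular graph neural network, and natural graph models may admit more stable generators.
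- **Remaining gaps.** We do not know whether the factor $\log n$ in Theorem 2 or $\sqrt{\log n}$ in Theorem 3 is necessary. Theorem 3 covers only unweighted graphs without features.
- **Size of intermediate domains.** The measures in Theorem 2 are supported on $n^2$ segments. They are easy to sample once $P$ is known, but they are not themselves $n$-point clouds.
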